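# An Asymptotically Lossless Matrix S-Lemma for Gaussian Matrices, with Applications to Data-Driven Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix versions of Finsler's lemma and of the S-lemma decide whether a quadratic matrix inequality holds for all systems that explain exact data, or data with bounded noise. We give a counterpart for a concave quadratic inequality in a matrix normal variable that must hold with probability $1-\delta$. The probability of violation is bounded explicitly by determinants of the linear matrix inequality from the deterministic theory. For $\delta\le 1/4$, we prove that the resulting test is also necessary once the standard deviation is divided by $1+O((\log 1/\delta)^{-1/6})$, uniformly over all dimensions and coefficient matrices. For full-rank data and Gaussian noise of known covariance, this yields conditions for quadratic stabilization of linear and Lur'e systems with a prescribed posterior probability. They are sufficient, necessary up to the same factor, and convex once two scalars are fixed.

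## I. Introduction

A finite experiment rarely singles out one model, so a controller computed from data has to work for many systems at once. Linear matrix inequalities (LMIs) for such designs were given in [1]. The informativity framework [2] asks for conditions that are also necessary, so that infeasibility can be blamed on the data rather than on the method.

For quadratic stabilization under deterministic noise models, such conditions are known. The matrix S-lemma [3] treats noise with an energy bound. Van Waarde and Camlibel [4] proved a matrix Finsler's lemma, showed with it that the same LMI governs exact data, and applied it to Lur'e systems. The two lemmas were unified in [5]. See [6] for an approach through Petersen's lemma [7], and [8] for Frobenius norm bounds.

Gaussian noise is usually reduced to this setting. One encloses the system in a matrix ellipsoid of probability $1-\delta$ and stabilizes the whole ellipsoid [5], [9]. The second step is lossless, but the first is not. For a system with $n$ states it can cost a factor of order $\sqrt n$ in the tolerable noise amplitude, as we show in Section IV.

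This paper removes that loss. The deterministic lemmas ask only whether a certain matrix is positive definite. We show that its *determinant*, as a function of the multipliers, governs the probability that a concave quadratic matrix inequality (QMI) is violated by a matrix normal variable.

- Theorem 1 bounds this probability, with no unspecified constants.
- Theorem 2 is the converse. If the probability is at most $\delta\le1/4$, then Theorem 1 certifies level $\delta$ after the standard deviation is divided by $1+O((\log1/\delta)^{-1/6})$. The implied constant is universal.
- Theorems 3 and 4 give the resulting design conditions for linear and Lur'e systems, for full-rank data and known noise covariance. The guarantees are Bayesian and concern a common quadratic Lyapunov function.

Chance-constrained LMIs have been treated by safe convex approximations [10], and by sampling [11], which takes at least of the order of $1/\delta$ samples. Two parts of random matrix theory are closer to our results. Lehner's formula [12] and the inequalities of [13]–[15] locate the typical extreme eigenvalue of a Gaussian matrix, but do not give its sharp tail exponent. Large deviation principles such as [16]–[18] give that exponent for particular ensembles, in a limit where the dimension grows and the spectra converge. In controller design the coefficient matrices are decision variables, so we need a result that is uniform in them and in $\delta$.

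The proof of Theorem 1 uses the comparison method of Chevet, Gordon and Kahane [19], [20], applied to exponential moments as in [21]. The proof of Theorem 2 adapts the tilting by spherical integrals of Guionnet and Husson [16].

*Outline:* Section II recalls the deterministic results and states the problem. Section III contains the Gaussian matrix S-lemma and its converse. Sections IV and V apply them to linear and to Lur'e systems.

## II. Recap of data-driven stabilization and problem formulation

Consider the system
$$\mathbf x(t+1)=A_s\mathbf x(t)+B_s\mathbf u(t)+\mathbf w(t),$$
with $\mathbf x\in\mathbb R^n$, $\mathbf u\in\mathbb R^m$ and unknown $(A_s,B_s)$. Samples from one or more experiments are collected in matrices satisfying $X_+=A_sX_-+B_sU_-+W_-$. We assume that $D=\begin{bmatrix}X_-^\top&U_-^\top\end{bmatrix}^\top$ has full row rank, and put
$$\hat Z=X_+D^\top(DD^\top)^{-1},\qquad \hat W=X_+-\hat ZD,\qquad F=(DD^\top)^{-1/2}.$$
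We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\bar\Phi$ for the standard normal tail function.

### A. Exact data and bounded noise

Let $\Lambda\in\mathbb R^{n\times k}$. The systems that explain the data under the bound $W_-W_-^\top\le\hat W\hat W^\top+c^2\Lambda\Lambda^\top$ are
$$\begin{bmatrix}A&B\end{bmatrix}=\hat Z+\Lambda\Delta F,\tag{1}$$
where $\|\Delta\|\le c$ (see [5], [6]). Exact data correspond to $\Lambda=0$. Quadratic stabilization asks for $P>0$ and $K$ such that all these systems satisfy
$$P-(A+BK)P(A+BK)^\top>0.\tag{2}$$
Put $L=KP$ and
$$Y=\begin{bmatrix}P\\L\end{bmatrix},\quad H=\begin{bmatrix}P&\hat ZY\\Y^\top\hat Z^\top&P\end{bmatrix},\quad U=\begin{bmatrix}-\Lambda\\0\end{bmatrix},\quad V=\begin{bmatrix}0\\Y^\top F\end{bmatrix}.\tag{3}$$
By a Schur complement, $P>0$ and (2) together are equivalent to
$$H-S(\Delta)>0,\qquad S(\Delta):=U\Delta V^\top+V\Delta^\top U^\top.\tag{4}$$

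From now on, $H\in\mathbb R^{\nu\times\nu}$ may be any symmetric matrix, and $U\in\mathbb R^{\nu\times k}$, $V\in\mathbb R^{\nu\times\ell}$ are arbitrary. In this form, the strict matrix S-lemma for bounded sets is Petersen's lemma.

**Proposition 1** ([7]). *Let $c>0$. Then (4) holds for all $\|\Delta\|\le c$ if and only if there are $a,b>0$ with $ab=c^2$ and*
$$H(a,b):=H-aUU^\top-bVV^\top>0.\tag{5}$$

### B. Gaussian noise

Now let the noise samples be independent and $N(0,\Lambda\Lambda^\top)$, with $\Lambda$ known. Under a flat prior, completing the square in the likelihood shows that the posterior law of $(A,B)$ is (1) with $\Delta=\Gamma$. Here and below, $\Gamma$ has independent standard normal entries. We use the same formula when the covariance is singular.

**Definition 1.** The data are *$\delta$-informative for quadratic stabilization* if there are $P>0$ and $K$ such that (2) holds with posterior probability at least $1-\delta$.

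### C. Problem formulation

We seek a tractable characterization of the inequality $p\le\delta$, where
$$p=p(H,U,V):=\Pr\{H-S(\Gamma)\text{ is not positive definite}\}.$$
This covers every strict concave QMI in a matrix normal variable $Z=\hat Z+\Lambda\Gamma F$. Indeed, if $M_{22}=-M_0M_0^\top$, then
$$\begin{bmatrix}I&Z\end{bmatrix}M\begin{bmatrix}I&Z\end{bmatrix}^\top>0\iff\begin{bmatrix}M_{11}+ZM_{12}^\top+M_{12}Z^\top&ZM_0\\M_0^\top Z^\top&I\end{bmatrix}>0,$$
and the latter inequality has the form (4).

## III. The Gaussian matrix S-lemma

For $H>0$, let the *margin* $\rho\in(0,\infty]$ be the least spectral norm of a matrix $\Delta$ that violates (4). It is finite if $U,V\ne0$. Condition (5) implies $ab<\rho^2$, and
$$S(\Delta)\le\frac{\|\Delta\|}{\rho}H,\qquad p\ge\bar\Phi(\rho).\tag{6}$$
For $x\in\mathbb R^\nu$ we always write $u=U^\top x$ and $v=V^\top x$. The second inequality in (6) holds because, for finite $\rho$, some $x$ satisfies $0<x^\top Hx\le2\rho|u||v|$, and $u^\top\Gamma v/(|u||v|)$ is standard normal.

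The margin alone does not determine $p$. A small $p$ requires $\rho$ of order $\sqrt{k+\ell}$ when $[\,U\ V\,]=I$ and $H$ is a multiple of $I$, whereas a constant margin suffices when $U$ and $V$ have rank one. The missing information is carried by the function
$$\Psi(a,b)=\tfrac12\log\det H(a,b)+\tfrac12ab.$$
Call $(a,b,\theta)$ *admissible* if $a,b>0$, $0<\theta<1$ and (5) holds. Its *exponent* is
$$\mathcal I(a,b,\theta)=\Psi(a,b)-\max_{0\le t\le1}\Psi(\theta^ta,\theta^{1-t}b).\tag{7}$$
With $N_t=\big[\sqrt{(1-\theta^t)a}\,U\quad\sqrt{(1-\theta^{1-t})b}\,V\big]$, this can also be written as
$$\mathcal I=\tfrac12(1-\theta)ab-\tfrac12\max_{0\le t\le1}\log\det\big(I+N_t^\top H(a,b)^{-1}N_t\big).\tag{8}$$
Replacing $(U,V,a,b)$ by $(sU,V/s,a/s^2,bs^2)$ changes neither $p$ nor $\mathcal I$. We can therefore always arrange that $a=b$.

**Theorem 1** (Gaussian matrix S-lemma). *If $(a,b,\theta)$ is admissible and $ab\ge1$, then*
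$$p(H,U,V)\le ab\,e^{1-\mathcal I(a,b,\theta)}.\tag{9}$$

We say that such a triple *certifies level $\delta$* if the right-hand side of (9) is at most $\delta$.

**Theorem 2** (Converse). *There are universal constants $C_0,C_1$ with the following property. Let $0<\delta\le1/4$ and suppose that $p(H,U,V)\le\delta$. Then $H>0$, and whenever*
$$0<\sigma\le(1+C_0\rho^{-1/3})^{-1},$$
*some triple certifies level $\delta$ for $(H,\sigma U,V)$. In particular, this holds for*
$$\sigma_\delta:=\big(1+C_1(\log1/\delta)^{-1/6}\big)^{-1}.$$

The constants obtained in the proof are large. They play no role when (9) is applied.

The factor in Theorem 2 also tends to one for fixed $\delta$ as the effective dimension grows. To see this, normalize $H=I$, assume $U,V\neq0$, and let $x$ be a leading left singular vector of $U$. The Gaussian vector $y=S(\Gamma)x$ has $\mathbb E|y|^2\ge\|U\|^2\|V\|_F^2$. By symmetry of $\Gamma$,
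$$\tfrac12\le\Pr\{|y|<1\}\le e\,\mathbb Ee^{-|y|^2}\le e\,(1+2\mathbb E|y|^2)^{-1/2},$$
so $\|U\|\|V\|_F\le4$. Hence $\rho\ge1/(2\|U\|\|V\|)\ge\|V\|_F/(8\|V\|)$, and likewise with $U$ in place of $V$.

As an illustration, let $H=\mu I_{2n}$ and $[\,U\ V\,]=I_{2n}$, with $k=\ell=n$ and $\mu>2\sqrt n$. Then $p=\Pr\{\|\Gamma\|\ge\mu\}$. If $c_-<c_+$ are the roots of $c(\mu-c)=n$, then
$$\mathcal I(c_+,c_+,c_-^2/c_+^2)=\int_{2\sqrt n}^{\mu}\sqrt{s^2-4n}\,ds.$$
This is the classical large deviation rate of the largest singular value. At $\mu=2.8\sqrt n$ it is about $n$, while the usual concentration bound has exponent $0.32n$.

### A. Sufficiency

We use the following case of Kahane's inequality [20].

**Lemma 1.** *Let $(\xi_x)$ and $(\eta_x)$ be finite centered Gaussian families with $\mathbb E(\xi_x-\xi_{x'})^2\le\mathbb E(\eta_x-\eta_{x'})^2$ for all $x,x'$. For any real numbers $m_x$,*
$$\mathbb E\max_xe^{m_x+\xi_x-\mathbb E\xi_x^2/2}\le\mathbb E\max_xe^{m_x+\eta_x-\mathbb E\eta_x^2/2}.$$

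*Proof.* Take the two families independent. For $r\ge1$, the function $f(y)=(\sum_xe^{ry_x})^{1/r}$ satisfies $\partial_{xx'}f\le0$ for $x\ne x'$, and $\sum_{x'}\partial_{xx'}f=\partial_xf$. Let
$$y_x(s)=m_x+\sqrt s\,\eta_x+\sqrt{1-s}\,\xi_x-\tfrac12\big(s\,\mathbb E\eta_x^2+(1-s)\mathbb E\xi_x^2\big).$$
Gaussian integration by parts gives
$$\frac{d}{ds}\mathbb Ef(y(s))=-\frac14\sum_{x\ne x'}\big[\mathbb E(\eta_x-\eta_{x'})^2-\mathbb E(\xi_x-\xi_{x'})^2\big]\,\mathbb E\,\partial_{xx'}f\ge0.$$
Integrate over $s$ and let $r\to\infty$. ∎

*Proof of Theorem 1.* Assume $a=b=c$. If $c=1$ the bound exceeds one, so let $c>1$. Put
$$\alpha(t)=c(1-\theta^{1-t}),\qquad\beta(t)=c(1-\theta^t).$$
On $[0,1]$ the function $\alpha$ decreases to zero, $\beta$ increases from zero, and $\beta-\alpha$ increases by less than $2c$. Let $j=\lceil c^2\rceil$. Choose $0=t_0<\dots<t_j=1$ such that the increments of $\beta-\alpha$ are at most $2/c$, and write $\alpha_i,\beta_i$ for the values at $t_i$.

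If $\Gamma$ violates (4), some $x$ satisfies $u^\top\Gamma v\ge\frac12x^\top Hx>0$. Scale $x$ by the largest factor for which $(|u|^2,|v|^2)$ lies in one of the boxes $[0,\alpha_i]\times[0,\beta_i]$, $0<i<j$. By maximality, either $|u|^2=\alpha_i$ and $|v|^2\ge\beta_{i-1}$, or $|v|^2=\beta_i$ and $|u|^2\ge\alpha_{i+1}$. Let $\mathcal T_i$ be the set of all $x$ for which $(|u|^2,|v|^2)$ lies in the $i$th box and has one of these two properties. Then
$$p\le\sum_{0<i<j}\mathbb E\sup_{x\in\mathcal T_i}\exp\big(u^\top\Gamma v-\tfrac12x^\top Hx\big).\tag{10}$$

Fix $i$ and drop it from the notation. We have the identity
$$\begin{aligned}2\|uv^\top-u'v'^\top\|_F^2={}&(|v|^2+|v'|^2)|u-u'|^2+(|u|^2+|u'|^2)|v-v'|^2\\&-|u-u'|^2|v-v'|^2+(|u|^2-|u'|^2)(|v|^2-|v'|^2).\end{aligned}$$
For $x,x'\in\mathcal T$ the last two terms are nonpositive. Lemma 1 therefore applies to $\xi_x=u^\top\Gamma v$ and $\eta_x=\zeta^\top x$, where $\zeta\sim N(0,\beta UU^\top+\alpha VV^\top)$. It extends from finite subsets to $\mathcal T$ by monotone convergence.

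Put $H_1=H(c-\beta,c-\alpha)$. The corresponding term of (10) is then at most $\mathbb E\exp\sup_{\mathcal T}g$, where
$$g(x)=\zeta^\top x-\tfrac12x^\top H_1x-\tfrac c2(|u|^2+|v|^2)+\tfrac12|u|^2|v|^2.$$
On $\mathcal T$ we have $|u|^2+|v|^2\ge\alpha+\beta-2/c$ and $|u|^2|v|^2\le\alpha\beta$. Since $(c-\alpha)(c-\beta)=\theta c^2$,
$$g(x)\le\tfrac12\zeta^\top H_1^{-1}\zeta-\tfrac12(1-\theta)c^2+1.$$
Finally, $\mathbb E\exp(\frac12\zeta^\top H_1^{-1}\zeta)=(\det H_1/\det H(c,c))^{1/2}$. So each of the $j-1<c^2$ terms of (10) is at most $e^{1-\mathcal I}$. ∎

Bounding the determinant by a trace gives a simpler test, akin to Lehner's formula.

**Corollary 1.** *Let $c\ge1$, $0<\gamma<c$ and $H(c,c)>0$. If $U^\top H(c,c)^{-1}U$ and $V^\top H(c,c)^{-1}V$ both have trace at most $\gamma$, then $p\le c^2e^{1-(c-\gamma)^2/2}$.*

*Proof.* Take $\theta=\gamma^2/c^2$. The log-determinant in (8) is at most $c\gamma(2-\theta^t-\theta^{1-t})\le2\gamma(c-\gamma)$. ∎

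The matrix Finsler's lemma concerns all solutions of a quadratic equality. The next corollary bounds the fraction of solutions that violate (4). We do not claim a converse for it.

**Corollary 2.** *Let $k\le\ell$ and $0<r\le\ell/\sqrt{k+\ell+1}$. The bound (9) remains valid when $\Gamma$ is replaced by a uniformly distributed solution of $\Delta\Delta^\top=r^2I$.*

*Proof.* We argue as in [22]. In the polar decomposition $\Gamma=\Sigma\Delta_0$, the factors are independent and $\Delta_0$ is uniform on $\{\Delta_0\Delta_0^\top=I\}$. By invariance, $\mathbb E\Sigma=r_0I$. Since $\mathbb E\operatorname{tr}\Sigma^2=k\ell$ and $\mathbb E\operatorname{tr}\Sigma^4=k\ell(k+\ell+1)$, Hölder's inequality gives $r_0\ge r$. The suprema in (10) are convex in $\Gamma$, so Jensen's inequality proves the claim for $r_0\Delta_0$. Reducing the radius cannot create a violation, because $H>0$. ∎

### B. Necessity

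A centered quadratic form $q$ in a Gaussian vector satisfies $\mathbb Eq^4\le15(\mathbb Eq^2)^2$. By Hölder's inequality, $(\mathbb Eq_+)^2=\frac14(\mathbb E|q|)^2\ge\mathbb Eq^2/60$. The Cauchy–Schwarz inequality then gives
$$\Pr\{q\ge0\}\ge1/60.\tag{11}$$

We also use the theorem of Finsler and Calabi [23]: two real quadratic forms in at least three variables either have a common nontrivial zero or a positive definite linear combination. It leads to the following dimension-free estimate.

**Lemma 2.** *There is a universal constant $C_2$ with the following property. Let $R\ge2$, and let $q_1,q_2$ be nonnegative quadratic forms in a centered Gaussian vector, with $\mathbb Eq_i\le2R$. Then*
$$\Pr\{|q_1-\mathbb Eq_1|\le1\text{ and }|q_2-\mathbb Eq_2|\le1\}\ge R^{-C_2}.$$

*Proof.* Let the columns of $\Xi$ be $j=1000$ independent copies of the vector. Define symmetric matrices $\Omega_1,\Omega_2$ by $z^\top\Omega_iz=q_i(\Xi z)-|z|^2\mathbb Eq_i$. The points $y_s=((\Omega_1)_{ss},(\Omega_2)_{ss})$, $1\le s\le j$, are independent and identically distributed.

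If a combination of $\Omega_1$ and $\Omega_2$ is positive definite, all $y_s$ lie in an open half-plane whose boundary contains the origin. Then, for some $s$, all the other points have argument in $[\arg y_s,\arg y_s+\pi)$. Such a sector is a pointwise limit of open half-planes, so by (11) it has probability at most $59/60$. Hence a positive definite combination exists with probability at most $j(59/60)^{j-1}<1/4$.

By Markov's inequality, $\|\Omega_1\|,\|\Omega_2\|\le16jR$ with probability at least $3/4$. So with probability at least $1/2$ these bounds hold and the forms have a common zero $z_0$ of length one. In that case $|z^\top\Omega_iz|\le1$ for all unit vectors $z$ within distance $1/(32jR)$ of $z_0$. This cap has normalized measure at least $2R^{-C_2}$. If $z$ is uniform on the sphere and independent of $\Xi$, then $\Xi z$ has the original Gaussian law. This proves the lemma. ∎

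*Proof of Theorem 2.* Since $p<1/2$, there is a matrix $\Delta$ such that both $\Delta$ and $-\Delta$ satisfy (4). Thus $H>0$. If $U=0$, fix $\theta$ and a small $b$, and let $a\to\infty$. The case $V=0$ is similar. So assume $U,V\ne0$. We prove the following.

> **Claim.** There is a universal $\rho_0\ge512$ such that, if $\rho\ge\rho_0$ and $0<\sigma_0\le1-4\rho^{-1/3}$, some triple certifies level $\delta$ for $(H,\sigma_0U,V)$.

For $\rho\ge\rho_0$, the claim gives the theorem with $C_0=8$. If $\rho<\rho_0$, then $\rho>2/3$ by (6). The claim applied to $(\rho/\rho_0)U$ then covers all $\sigma\le1/(3\rho_0)$. So $C_0=3\rho_0^{4/3}$ works in both cases. The statement about $\sigma_\delta$ follows because, by (6), $\rho$ is at least a constant times $\sqrt{\log1/\delta}$.

Suppose that the claim fails. After a congruence we may take $H=I$. Restricting to the range of $[\,U\ V\,]$, we may also assume that this matrix has full row rank.

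*Step 1: an optimal triple.* Let $\mathcal I^*(\sigma)$ be the supremum of the exponent for $(H,\sigma U,V)$. Substituting $a=a_0/\sigma^2$ in (8) shows that $\mathcal I^*$ is a finite convex function of $\sigma^{-2}$ that grows at least linearly. Since no triple certifies level $\delta$ at $\sigma_0$,
$$\mathcal I^*(\sigma_0)\le\log(1/\delta)+1+2\log(\rho/\sigma_0).$$
By continuity, there is $\sigma<\sigma_0$ such that
$$\mathcal I^*:=\mathcal I^*(\sigma)=\log(1/\delta)+R^{4/3},\qquad R:=\rho/\sigma.\tag{12}$$
Until the last step, we write $U$ for $\sigma U$, so that the margin is $R\ge\rho_0$. All estimates below hold once $\rho_0$ is a large enough universal constant.

The supremum is attained. Indeed, where $\mathcal I\ge1$ we have $2\le ab<R^2$ and $1-\theta\ge2/R^2$. By (5), $a$ and $b$ are bounded above, and hence also away from zero. Taking $t=1/2$ in (8) gives
$$(1-\sqrt\theta)H\le H(\sqrt\theta a,\sqrt\theta b)\le e^{R^2}H(a,b),$$
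so $H(a,b)$ stays away from singularity. As $\theta\downarrow0$, the maximum in (7) tends to zero, uniformly for such $a,b$. It is negative for small $\theta>0$, because
$$\Psi(a',b')\le\tfrac12a'b'-\sqrt{a'b'}\,\|U\|_F\|V\|_F.$$
Thus an admissible maximizer $(a,b,\theta)$ exists.

The function maximized in (7) is strictly concave in $t$. Its maximizer $t$ is therefore unique, and $\mathcal I$ is differentiable. Write $\nabla=(a\partial_a,b\partial_b)$ for the logarithmic gradient, and $(a',b')=(\theta^ta,\theta^{1-t}b)$. Stationarity gives
$$\nabla\Psi(a,b)=\nabla\Psi(a',b'),\qquad(t,1-t)\cdot\nabla\Psi(a',b')=0.$$
If $t=0$, then $\partial_b\Psi$ vanishes at both $(a,\theta b)$ and $(a,b)$. This is impossible, since $\Psi$ is strictly concave in $b$. Similarly $t\ne1$. Optimality of $t$ now makes the two components of $\nabla\Psi(a',b')$ equal, so both vanish. Hence $\nabla\Psi(a,b)=0$.

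Rescale $U$ and $V$ so that $a=b=c$. We have obtained
$$\operatorname{tr}U^\top H(c,c)^{-1}U=\operatorname{tr}V^\top H(c,c)^{-1}V=c,\qquad R^{2/3}\le c\le R.\tag{13}$$
Set
$$d=R^{1/4},\qquad G=UU^\top+VV^\top>0,\qquad\omega(x)=\tfrac12x^\top Gx,\qquad\Psi_c=\Psi(c,c).$$
For $\mathcal B\subseteq\mathbb R^\nu$, define the random variable
$$J(\mathcal B)=(2\pi)^{-\nu/2}\int_{\mathcal B}\exp\big(-\tfrac12x^\top(H-S(\Gamma))x\big)\,dx.$$
The mean of the integrand is $\exp(-\frac12x^\top Hx+\frac12|u|^2|v|^2)$.

*Step 2: estimates for a typical matrix.* We show that a standard Gaussian matrix $\Gamma_0$, with $S_0=S(\Gamma_0)$, satisfies the following with probability at least $0.9$:
$$H-dG-S_0>0,\qquad\tfrac12\operatorname{tr}G(H-dG-S_0)^{-1}\le c-2d,\tag{14}$$
$$\det(H-S_0)^{-1/2}\le R^3e^{\mathcal I^*-\Psi_c}.\tag{15}$$

Let $\chi(s)=\frac12\operatorname{tr}G\,H(c-s,c-s)^{-1}$. Taking $t=1/2$ in (7) gives
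$$\mathcal I^*\le\int_0^{c(1-\sqrt\theta)}(c-s-\chi(s))\,ds.$$
The integrand is concave and at most $c$, and it vanishes at zero by (13). It must therefore be nonnegative on $[0,\mathcal I^*/c]$. In particular, $\chi(3d)\le c-3d$.

Let $H'=H(c-3d,c-3d)$, let $\zeta\sim N(0,G)$ be independent of $\Gamma_0$, and put
$$\tilde H=H-dG-\frac{\zeta\zeta^\top}{(1+1/R)\,\zeta^\top H'^{-1}\zeta}.$$
The matrix $\tilde H(c-4d,c-4d)$ is positive definite, is bounded above by $H'$, and has determinant $\det H'/(R+1)$. Also $H'\ge H(c,c)$. So the exponent of $(c-4d,c-4d,\theta)$ for $\tilde H$ is at least $\mathcal I^*-4cd-\frac12\log(R+1)$. By Theorem 1, applied for each $\zeta$, the inequality $\tilde H-S_0>0$ fails with probability at most $e^{-R}$.

Now fix $\Gamma_0$. If the first part of (14) fails, then $\tilde H-S_0>0$ fails for every $\zeta$. If only the second part fails, then the form
$$\zeta^\top\big[(H-dG-S_0)^{-1}-(1+1/R)H'^{-1}\big]\zeta$$
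has positive mean, since $(1+1/R)\chi(3d)\le c-2d$. By (11) it is nonnegative with probability at least $1/60$, and in that case $\tilde H-S_0>0$ fails. Hence (14) fails with probability at most $60e^{-R}$.

Under (14), a vector $x\sim N(0,(H-S_0)^{-1})$ has $\mathbb E\omega\le c-2d$. Thus $\omega\le c$ with probability at least $1/R$, that is,
$$\det(H-S_0)^{-1/2}\le R\,J(\{\omega\le c\}),$$
with $J$ evaluated at $\Gamma_0$. If $\omega\le c$, then $|u||v|$ is within distance one of an integer $y\in[1,c)$. For all $a',b'>0$ with $a'b'=y^2$, this implies
$$|u|^2|v|^2\le a'|u|^2+b'|v|^2-y^2+1.$$
Choose for $(a',b')$ the maximizer in (7) for the triple $(c,c,y^2/c^2)$. The vectors $x$ belonging to $y$ then contribute at most $e^{1/2-\Psi(a',b')}\le2e^{\mathcal I^*-\Psi_c}$ to $\mathbb EJ(\{\omega\le c\})$. Summing over $y$ and applying Markov's inequality gives (15).

*Step 3: a change of measure.* Put $J_\tau=J(\{|\omega-\tau|\le1\})$. With $x\sim N(0,H(c,c)^{-1})$,
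$$\mathbb EJ_\tau=e^{-\Psi_c}\,\mathbb E\Big[\mathbf 1_{|\omega-\tau|\le1}\exp\big(\tfrac12(|u|^2-c)(|v|^2-c)\big)\Big].$$
Lemma 2 with (13), and the inequality $(|u|^2-c)(|v|^2-c)\le(\omega-c)^2$, give respectively
$$\mathbb EJ_c\ge\tfrac12R^{-C_2}e^{-\Psi_c},\qquad\mathbb EJ_{c\pm d}\le e^{(d+1)^2/2-\Psi_c}.\tag{16}$$

Let $\mathbb Q$ be the law with density $J_c/\mathbb EJ_c$ relative to the Gaussian law. The integrand of $J_c$ is proportional to $e^{u^\top\Gamma v}$. Under $\mathbb Q$ we can therefore write $\Gamma=\Gamma_0+uv^\top$, where $\Gamma_0$ is standard Gaussian and $x$ is an independent vector with $|\omega(x)-c|\le1$. With $S=S(\Gamma)$,
$$S-S_0\le(c+1)G,\quad\text{and } S-S_0\text{ has at most one positive eigenvalue.}\tag{17}$$
The $\mathbb Q$-mean of $J_{c\pm d}/J_c$ is $\mathbb EJ_{c\pm d}/\mathbb EJ_c$. By (16) and Step 2, there is an event of $\mathbb Q$-probability at least $1/2$ on which (14) and (15) hold, and
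$$J_{c\pm d}\le e^{3d^2/4}J_c.\tag{18}$$
We work on this event.

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $G^{-1/2}(S-H)G^{-1/2}$. We claim that
$$-2d\le\kappa_1\le d.\tag{19}$$
Define $\mu_\pm>\kappa_1$ by $\frac12\sum_i(\mu_\pm-\kappa_i)^{-1}=c\pm d$. For any $\mu>\kappa_1$,
$$J_\tau=\det(H+\mu G-S)^{-1/2}\,\mathbb E\big[e^{\mu\omega}\mathbf 1_{|\omega-\tau|\le1}\big],\tag{20}$$
where the argument of $\omega$ has law $N(0,(H+\mu G-S)^{-1})$. For $\mu=\mu_\pm$, the mean of $\omega$ is $c\pm d$. So Lemma 2 gives
$$J_{c\pm d}/J_c\ge R^{-C_2}\exp(\pm\mu_\pm d-2|\mu_\pm|).$$
Comparison with (18) yields $\mu_+\le d$ and $\mu_-\ge-d$. The first inequality proves the upper bound in (19).

By (17), $\kappa_{i+1}$ is at most the $i$th eigenvalue of $G^{-1/2}(S_0-H)G^{-1/2}$. Together with (14) and $\mu_-\ge-d$, this gives
$$c-d\le\frac1{2(\mu_--\kappa_1)}+c-2d.$$
Thus $\kappa_1\ge-d-1/(2d)$, which completes the proof of (19).

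Next, $H+2dG-S\ge dG$ by (19). So (17) gives $H+2dG-S_0\le R\,(H+2dG-S)$. By (17), at most one generalized eigenvalue of this pair exceeds one. Hence
$$\det(H-S_0)\le\det(H+2dG-S_0)\le R\det(H+2dG-S).$$
Combining this with (15), (16), and (20) for $\mu=2d$, we obtain
$$J_c/\mathbb EJ_c\le2R^{C_2+4}e^{\mathcal I^*+2d(c+1)}\le\tfrac12e^{\mathcal I^*+R^{4/3}}.$$
This bound on the density of $\mathbb Q$ holds together with (19) on a set of $\mathbb Q$-probability at least $1/2$. By (12), the Gaussian probability of $\mathcal E=\{\Gamma:\kappa_1\ge-2d\}$ is therefore at least $\delta e^{-2R^{4/3}}$.

*Step 4: conclusion.* Write $\delta=\bar\Phi(s)$ with $s>0$, and let $r=3R^{2/3}$. Then
$$\bar\Phi(s+r)\le\delta e^{-r^2/2}<\Pr(\mathcal E).$$
By the Gaussian isoperimetric inequality [24], the matrices within Frobenius distance $r$ of $\mathcal E$ form a set of probability greater than $\delta$.

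On $\mathcal E$, the matrix $H-2dG-S(\Gamma)$ is not positive definite. By (6) and $G\le H/c$, every $\Gamma'$ within distance $r$ of $\mathcal E$ violates
$$(1-2d/c-r/R)H-S(\Gamma')>0.$$
By (13), $2d/c+r/R\le4R^{-1/3}\le1-\sigma$. Recall that $S$ includes the factor $\sigma$. So every such $\Gamma'$ violates (4) for the original $U$. This contradicts $p\le\delta$ and proves the claim. ∎

## IV. Bridging bounded and Gaussian noise

We return to the matrices (3). Consider the following conditions on $P$, $L$, $c\ge1$ and $\theta\in(0,1)$:
$$H(c,c)>0,\qquad\mathcal I(c,c,\theta)\ge\log(ec^2/\delta).\tag{21}$$

**Theorem 3.** *Let $D$ have full row rank, let $\Lambda$ be known, and let $0<\delta\le1/4$.*

1. *If (21) is feasible, then the data are $\delta$-informative for quadratic stabilization, with $K=LP^{-1}$.*
2. *If the data are $\delta$-informative for quadratic stabilization, then (21) is feasible with $\Lambda$ replaced by $\sigma_\delta\Lambda$.*
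3. *For fixed $c$ and $\theta$, the conditions (21) are convex in $(P,L)$.*

*Proof.* The first statement is Theorem 1.

For the second, Theorem 2 provides a triple $(a,b,\theta)$. The substitution $(P,L,a,b)\mapsto(sP,sL,sa,b/s)$ multiplies $H(a,b)$ by $s$ and preserves the exponent. We can therefore take $a=b$.

For the third, let $\tilde N_t=[\sqrt{\theta^tc}\,U\quad\sqrt{\theta^{1-t}c}\,V]$ and $H_t=H-\tilde N_t\tilde N_t^\top$. Then $\det H(c,c)/\det H_t=\det(I-N_t^\top H_t^{-1}N_t)$. So the second condition in (21) says that for every $t\in[0,1]$ there is $\Omega_t>0$ with
$$\begin{bmatrix}H&N_t&\tilde N_t\\N_t^\top&I-\Omega_t&0\\\tilde N_t^\top&0&I\end{bmatrix}\ge0,\qquad\log\det\Omega_t\ge2\log(ec^2/\delta)-(1-\theta)c^2.$$
These constraints are convex, because $H$ and $V$ are linear in $(P,L)$. The first condition in (21) is an LMI by a Schur complement. ∎

The proof of Theorem 1 uses fewer than $c^2$ values of $t$. It suffices to impose the constraints at these values, which gives a finite convex program for each $(c,\theta)$.

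By Proposition 1, the first condition in (21) is the deterministic design condition for the noise bound $\hat W\hat W^\top+c^2\Lambda\Lambda^\top$. For exact data, (21) is feasible precisely when $H>0$ is. Thus exact data, bounded noise and Gaussian noise are all governed by one matrix.

The determinant condition allows $c$ to be much smaller than the radius of a confidence region. For example, take
$$\hat Z=0,\qquad\Lambda=\sigma I,\qquad F=\operatorname{diag}(1,\eta,\dots,\eta),$$
with small $\eta$, so that one direction is poorly excited. A ball $\|\Delta\|\le c$ of probability at least $3/4$ has $c\ge\sqrt n$. It contains the system $A=\sigma c\,e_1e_1^\top$, $B=0$. Stabilizing the whole region therefore requires $\sigma<1/\sqrt n$.

Now take $K=0$ and $P=\operatorname{diag}(1,1/\eta,\dots,1/\eta)$, and normalize $H$ to $I$ by a congruence. As $\eta\to0$, the matrices $U$ and $V$ converge to those of the scalar problem $|\sigma\Gamma_{11}|<1$. Hence (21) is feasible for small $\eta$ whenever $\sigma$ is below a positive number that depends only on $\delta$.

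## V. Data-driven stabilization of Lur'e systems

Consider the Lur'e system of [4], with Gaussian noise acting during the experiment:
$$\mathbf x(t+1)=A_s\mathbf x(t)+B_s\mathbf u(t)+E_s\phi(C\mathbf x(t))+\mathbf w(t).$$
The scalar nonlinearity satisfies $\phi(y)(\phi(y)-y)\le0$. As in [4], the matrix $C$ is known and the values of $\phi$ are measured. Append these values to $D$ as a last row, and assume that the enlarged matrix has full row rank. Then the posterior law of $\begin{bmatrix}A&B&E\end{bmatrix}$ is that of $\hat Z+\Lambda\Gamma F$.

Write $A_K=A+BK$. By [4, Sec. V], the noise-free closed loop is absolutely stable if $P>0$ and
$$\begin{bmatrix}P&-\frac12C^\top\\-\frac12C&1\end{bmatrix}-\begin{bmatrix}A_K&E\end{bmatrix}^\top P\begin{bmatrix}A_K&E\end{bmatrix}>0.\tag{22}$$

**Definition 2.** The data are *$\delta$-informative for absolute quadratic stabilization* if there are $P>0$ and $K$ such that (22) holds with posterior probability at least $1-\delta$.

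For variables $Q=Q^\top$, $L$ and $\tau$, put
$$Y=\begin{bmatrix}Q&0\\L&0\\0&\tau\end{bmatrix},\qquad\Pi=\begin{bmatrix}Q&-\frac12QC^\top\\-\frac12CQ&\tau\end{bmatrix},\qquad H=\begin{bmatrix}Q&\hat ZY\\Y^\top\hat Z^\top&\Pi\end{bmatrix},$$
and define $U$ and $V$ as in (3).

**Theorem 4.** *Let the enlarged matrix $D$ have full row rank, let $\Lambda$ be known, and let $0<\delta\le1/4$. If (21) is feasible for these matrices, then the data are $\delta$-informative for absolute quadratic stabilization, with $K=LQ^{-1}$. Conversely, if the data are $\delta$-informative in this sense, then (21) is feasible with $\Lambda$ replaced by $\sigma_\delta\Lambda$. For fixed $c$ and $\theta$, the conditions are convex in $(Q,L,\tau)$.*

*Proof.* For $\tau>0$, put $Q=\tau P^{-1}$ and $L=KQ$. Rewrite (22) by a Schur complement, with $P^{-1}$ as the leading block. A congruence with $\operatorname{diag}(I,P^{-1},1)$, followed by multiplication by $\tau$, turns the result into (4). These steps can be reversed, since $H>0$ implies $Q>0$ and $\tau>0$. The matrices $H$ and $V$ are linear in $(Q,L,\tau)$, and $U$ is constant. The proof of Theorem 3 therefore applies without change. ∎
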